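\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\BRE}{\mathrm{BRE}}
\newcommand{\CRE}{\mathrm{CRE}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\new}{\mathrm{new}}

\title{On Covariate Adjustment in Fisher Randomization Tests\\ under the Weak Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an experiment with binary outcomes $Y_i$, analyzed by a Fisher randomization test (FRT) on the residuals $Y_i-f_i$ from predictions $f_i$. For $f_i\equiv1/2$, this test was recently shown to be finite-sample valid under Neyman's weak null in three balanced designs. We determine which fixed predictions preserve the guarantee up to a factor that depends on neither the sample size nor the level $\alpha$. In a balanced Bernoulli experiment, twice the $p$-value is valid for any fixed predictions in $[0,1]$, however inaccurate. Over any interval strictly containing $[0,1]$, the worst-case size is of order $\sqrt\alpha$. In balanced completely randomized and matched pairs experiments, no factor suffices once the predictions may take two different values. For $[0,1]$-valued predictions learned from the outcomes of a balanced Bernoulli experiment without the treatment labels, online learning costs at most a universal factor, while cross-fitting can cost an unbounded one. As a corollary, no factor repairs the unadjusted FRT for three-level outcomes under complete randomization or matched pairs.
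\end{abstract}

\section{Introduction}

A standard way to use covariates in a Fisher randomization test (FRT) is to predict each outcome, subtract the prediction, and rerandomize with the residuals held fixed \cite{GTP,Ros}. Under Fisher's sharp null, poor predictions can reduce the power of this test but cannot inflate its size.

To describe what happens beyond the sharp null, let unit $i=1,\dots,n$ have fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$, a random treatment $A_i\in\{0,1\}$, and an observed outcome $Y_i=Y_i(A_i)$. Write $\tau=\frac1n\sum_i(Y_i(1)-Y_i(0))$. Neyman's weak nulls are
\[
H_{0N}:\tau=0,\qquad H_{\le0N}:\tau\le0 .
\]
Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} recently proved that the FRT is valid for these hypotheses at every sample size in balanced Bernoulli, balanced completely randomized, and matched pairs experiments. They also proved that twice the one-sided $p$-value is valid in any exchangeable design. Their statistic, the centered Horvitz--Thompson estimator, subtracts $1/2$ from every outcome. It is therefore a residual statistic with a constant prediction. Which other predictions could have been used?

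The arguments of \cite{SDT} do not settle this. They rely on a lattice-valued statistic or on exchanging units with one another, and unit-specific predictions remove both features. The weak null guarantees for covariate-adjusted FRTs that we know of are asymptotic and rest on studentization or prepivoting \cite{ZD,CF}; see \cite{GPM} for recent work on general prediction models. Finite-sample results concern other hypotheses or other procedures. These include bounded nulls \cite{CDLM}, maximization over compatible potential outcomes \cite{RH,Zha}, concentration inequalities \cite{San}, and bounds for regression adjustment that involve unobserved potential outcomes \cite{Song}.

This note answers the question, and the answer separates the three designs. Under balanced Bernoulli randomization, any fixed predictions in $[0,1]$ cost at most a factor of two, while an arbitrarily small excursion outside $[0,1]$ can cost an unbounded factor. The other two designs tolerate no nonconstant set of predictions. We then turn to predictions learned from the experiment itself, where online learning is safe up to a universal factor and cross-fitting is not.

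\section{Main Results}

We call a unit \emph{helped} if $(Y_i(1),Y_i(0))=(1,0)$ and \emph{harmed} if $(Y_i(1),Y_i(0))=(0,1)$. These units are \emph{responders}, and all others are \emph{nonresponders}. The list of all potential outcomes is the \emph{table}. Given a design with treatment probability $\rho$ and predictions $f_1,\dots,f_n$, we use the statistic
\begin{equation}\label{eq:stat}
\hat\tau(A,Y)=\frac{1}{n\rho(1-\rho)}\sum_{i=1}^n(A_i-\rho)R_i,\qquad R_i=Y_i-f_i ,
\end{equation}
which belongs to the class of Aronow and Middleton \cite{AM}. With $A^\new$ a fresh draw from the design, the one-sided FRT $p$-value is
\[
p^+=\Prob_{A^\new}\big(\hat\tau(A^\new,Y)\ge\hat\tau(A,Y)\big).
\]
The two-sided $p$-value $p^\pm$ compares absolute values. We call a $p$-value \emph{valid} for a hypothesis if $\Prob(p\le\alpha)\le\alpha$ for every table in the hypothesis and every $\alpha\in(0,1/2]$.

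Three designs have $\rho=1/2$. The balanced Bernoulli randomized experiment (BRE) uses independent fair coins. The balanced completely randomized experiment (CRE) treats a uniformly chosen half of the units. The matched pairs experiment (MP) treats one unit of each pair, chosen by independent fair coins.

Predictions are \emph{fixed} if they do not depend on the assignments or the observed outcomes. They may depend in any way on covariates and historical data, and we assume nothing about their accuracy.

\paragraph{Bernoulli Randomized Experiments.} Our first result covers any model that outputs probabilities.

\begin{theorem}\label{thm:two}
In a BRE with fixed predictions in $[0,1]$, $2p^+$ is valid for $H_{\le0N}$ and $2p^\pm$ is valid for $H_{0N}$. The constant $2$ cannot be replaced by any constant smaller than $4/3$.
\end{theorem}

The interval $[0,1]$ matters because of a sign constraint. If $f_i\in[0,1]$, a helped unit contributes a nonnegative amount to $\hat\tau$ in either arm, and a harmed unit contributes a nonpositive amount. Their contributions partly cancel in the observed statistic, while rerandomization is free to add them.

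In large experiments the factor of two can be traded for a continuity correction. Let $T=n\hat\tau/2$, $V=\sum_iR_i^2$ and $M=\max_i|R_i|$, and let $\bar\Phi$ be the standard normal tail function. Set
\[
p_G=\bar\Phi\Big(\frac{T-\frac32M}{\sqrt V}\Big)\ \text{ if }T>0,\qquad p_G=1\ \text{ otherwise}.
\]

\begin{proposition}\label{prop:gauss}
In the setting of Theorem \ref{thm:two}, $\min(2p^+,p_G)$ is valid for $H_{\le0N}$. Moreover, $p_G\le p^++1.2M/\sqrt V$ whenever $T>0$.
\end{proposition}

\paragraph{A Classification of Fixed Predictions.} For a nonempty set $\F\subseteq\R$ and a type of design $\mathcal A$, define
\[
\size_{\mathcal A}(\F,\alpha)=\sup\Prob(p^+\le\alpha),\qquad K_{\mathcal A}(\F)=\sup_{0<\alpha\le1/2}\frac{\size_{\mathcal A}(\F,\alpha)}{\alpha}.
\]
The first supremum runs over all $n$, all tables in $H_{\le0N}$, and all fixed predictions in $\F$. Thus $K_{\mathcal A}(\F)$ is the worst inflation of the Type I error that adjustment within $\F$ can produce. In each of the three designs it is either at most two or infinite.

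\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] If $\F\subseteq[0,1]$, or if $|f-1/2|$ is constant on $\F$, then $K_\BRE(\F)\le2$. Otherwise $K_\BRE(\F)=\infty$.
\item[(b)] If $\F$ is a single point, then $K_\CRE(\F)$ and $K_\MP(\F)$ are at most $1$. Otherwise both are infinite.
\item[(c)] Under Bernoulli randomization with any $\rho\ne1/2$, $K([0,1])=\infty$.
\end{enumerate}
\end{theorem}

The first sentence of (b) is due to \cite{SDT}, since a constant prediction does not change $\hat\tau$ in those designs. Parts (b) and (c) show that the doubling rule of \cite{SDT} for exchangeable designs does not extend to adjusted statistics. The next result measures the failure.

\begin{theorem}\label{thm:rate}
Let $0<\alpha\le1/2$. For every interval $\F$ that strictly contains $[0,1]$, including $\F=\R$,
\[
\tfrac12\sqrt\alpha\le\size_\BRE(\F,\alpha)\le2\sqrt\alpha .
\]
Also, $\size_\CRE([0,1],\alpha)$ and $\size_\MP([0,1],\alpha)$ are at least $\frac12\sqrt\alpha$.
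\end{theorem}

In a BRE, then, clipping the output of a prespecified linear model to $[0,1]$ lowers the worst-case size from order $\sqrt\alpha$ to at most $2\alpha$.

\paragraph{Predictions Learned from the Experiment.} Now let the predictions depend on the observed outcomes, but not otherwise on the assignments. Then \eqref{eq:stat} is still a statistic of $(A,Y)$, and $p^+$ is still valid under the sharp null. We compare three schemes. Each produces predictions in $[0,1]$ and may use all covariates.
\begin{itemize}
\item \emph{Pilot training.} Units in a prespecified set $P$ receive $f_i=1/2$. The other predictions are arbitrary functions of $(Y_j)_{j\in P}$.
\item \emph{Online learning.} Each $f_i$ is an arbitrary function of $Y_1,\dots,Y_{i-1}$.
\item \emph{Cross-fitting.} The units are split into two prespecified folds, and each $f_i$ is an arbitrary function of the outcomes in the other fold.
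\end{itemize}
In every case all $n$ units enter both the statistic and the hypothesis.

\begin{theorem}\label{thm:learn}
Consider a BRE and let $0<\alpha\le1/2$.
\begin{enumerate}
\item[(a)] Theorem \ref{thm:two} and Proposition \ref{prop:gauss} hold under pilot training.
\item[(b)] There is a universal constant $C$ such that, under online learning, $\Prob(p^+\le\alpha)\le C\alpha$ on $H_{\le0N}$ and $\Prob(p^\pm\le\alpha)\le C\alpha$ on $H_{0N}$.
\item[(c)] There are a table in $H_{0N}$ and a cross-fitting rule with $\Prob(p^+\le\alpha)\ge\frac12\sqrt\alpha$.
\end{enumerate}
\end{theorem}

Part (b) needs a different argument from Theorem \ref{thm:two}. We show that the reciprocal of the $p$-value computed from the responders alone has bounded expectation. The resulting constant is far too large for practical use, so (b) should be read as a qualitative distinction between online learning and cross-fitting.

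\paragraph{Ordinal Outcomes.} Examples in \cite{SDT} show that nonbinary outcomes can inflate the size of the unadjusted FRT, by factors up to two. This leaves open whether a fixed multiplier would repair the test. Theorem \ref{thm:class} decides the matter for equally spaced outcomes.

\begin{corollary}\label{cor:ord}
Let the potential outcomes lie in $\{0,1,\dots,L\}$ with $L\ge2$, and take $f_i\equiv L/2$. In a CRE or MP, no constant multiple of $p^+$ is valid for $H_{\le0N}$ at all sample sizes. The same holds in a BRE if $L\ge3$. In a BRE with $L=2$, $p^+$ itself is valid.
\end{corollary}

\section{Numerical Examples}

The failures above occur in small experiments at ordinary levels. Table \ref{tab} lists exact values for the constructions in the appendix. Every row has $\tau=0$, yet the one-sided test at level $0.02$ rejects more than $10\%$ of the time. In the first row, rounding the predictions $-0.01$ up to $0$ changes the $p$-value on the listed event from $1/64$ to $1/8$.

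\begin{table}[ht]
\centering\small
\begin{tabular}{lclcc}
\hline
Design & $n$ & Units [prediction] & $\Prob(\text{event})$ & $p^+$ on event\\\hline
BRE & 6 & 3 helped $[1/2]$, 3 harmed $[-0.01]$ & $1/8$ & $1/64$\\
MP & 12 & 3 helped $[1]$, 3 harmed $[0]$, partners $(0,0)$ $[1/2]$ & $1/8$ & $1/64$\\
CRE & 20 & 3 helped $[1]$, 3 harmed $[0]$, 14 of type $(0,0)$ $[1/2]$ & $2/19$ & $\le6/323$\\\hline
\end{tabular}
\caption{Adjusted FRTs under $H_{0N}$. The event is that all harmed units are treated.}
\label{tab}
\end{table}

When adjustment is permitted, its benefit can be large. Take a BRE with $n=10{,}000$, fixed predictions in $[0,1]$, and mean squared residual $0.04$, as might occur with a rare outcome. At one-sided level $0.025$, Proposition \ref{prop:gauss} rejects once $\hat\tau\ge(2\cdot1.96\sqrt{400}+3)/n\approx0.0081$. The unadjusted FRT requires $\hat\tau$ to be about $1.96/\sqrt n\approx0.02$. Both tests are finite-sample valid.

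\section{Discussion}

Among the designs studied here, only balanced Bernoulli randomization retains its weak null guarantee, up to a constant, under adjustment by arbitrary predicted probabilities. The negative results are worst-case statements. They exploit either a few influential residuals or small levels, so they are consistent with the fixed-level asymptotic theory.

Several constants remain undetermined. The best factor in Theorem \ref{thm:two} lies in $[4/3,2]$, and we do not know its value. We have not proved upper bounds matching the last sentence of Theorem \ref{thm:rate}. A small explicit constant in Theorem \ref{thm:learn}(b) would make online adjustment usable in practice.

\appendix
\section{Proofs}

Throughout, $\eta_i$ are independent Rademacher variables, independent of the experiment, and $\xi_i=(1-\eta_i)/2$. For a real vector $z$, put
\[
Q_z(t)=\Prob\Big(\sum_i\eta_iz_i\ge t\Big),\qquad
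q(z)=Q_z\Big(\sum_iz_i\Big)=\Prob\Big(\sum_i\xi_iz_i\le0\Big).
\]
The last expression shows that $q$ is nonincreasing in each coordinate. It also shows that $q(z)=2^{-m}$ if $z\ge0$ has exactly $m$ positive coordinates. If a random vector $B$ has independent symmetric coordinates, then conditioning on their absolute values gives
\begin{equation}\label{eq:flip}
\Prob(q(B)\le\beta)\le\beta\qquad\text{for all }\beta\ge0 .
\end{equation}

In a BRE, let $\e_i=2A_i-1$ and $Z_i=\e_iR_i$. Then $T=\sum_iZ_i$, $p^+=q(Z)$, and
\begin{equation}\label{eq:rep}
Z_i=\delta_i+\e_iw_i,\qquad\delta_i=\frac{Y_i(1)-Y_i(0)}2,\qquad w_i=\frac{Y_i(1)+Y_i(0)}2-f_i .
\end{equation}
A responder has $|\delta_i|=1/2$ and $w_i=1/2-f_i$. Therefore
\begin{equation}\label{eq:sign}
f_i\in[0,1]\quad\Longrightarrow\quad Z_i\ge0\text{ if $i$ is helped, and }Z_i\le0\text{ if $i$ is harmed.}
\end{equation}
We also have $p^\pm=\min\{1,2q(Z),2q(-Z)\}$, and replacing $(Y,f)$ by $(1-Y,1-f)$ negates $Z$ and $\tau$. Each two-sided upper bound thus follows from two one-sided bounds at level $\alpha/2$, and we treat only $p^+$.

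Given a table in $H_{\le0N}$, fix a matching of every helped unit to a distinct harmed unit, and call each matched pair a \emph{couple}. The remaining harmed units are \emph{surplus}. For fixed predictions, \eqref{eq:rep} shows that $Z_i+Z_j=\e_iw_i+\e_jw_j$ is symmetric for each couple $\{i,j\}$. Grouping opposite effects in this way is an idea from \cite{SDT}. An analyst who knew the couples could flip them as blocks and obtain a valid test from \eqref{eq:flip}. We compare the FRT with that infeasible test, using Kahane's contraction principle \cite[Theorem 4.4]{LT}.

\begin{lemma}[Contraction]\label{lem:contr}
If $|c_i|\le|d_i|$ for all $i$, then $Q_c(t)\le2Q_d(t)$ for all $t$.
\end{lemma}
\begin{proof}
For $t\le0$ we have $Q_d(t)\ge1/2$, so let $t>0$. After changing signs and reordering, $c_i=\theta_id_i$ with $1\ge\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}=0$. With $S_k=\sum_{i\le k}\eta_id_i$, we have $\sum_i\eta_ic_i=\sum_k(\theta_k-\theta_{k+1})S_k$. This is at least $t$ only if $\max_kS_k\ge t$. By L\'evy's inequality, that event has probability at most $2Q_d(t)$.
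\end{proof}

\subsection{Proofs for Predictions in the Unit Interval}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Obtain $\tilde Z$ from $Z$ by setting the surplus coordinates to zero. By \eqref{eq:sign}, $\tilde Z\ge Z$, so $p^+\ge q(\tilde Z)$. Let the blocks $g$ be the couples and the individual nonresponders, and put $B_g=\sum_{i\in g}Z_i$. The $B_g$ are independent and symmetric. Their sum is $\tilde T:=\sum_i\tilde Z_i\ge T$.

Fix the data, and condition on the product $\eta_i\eta_j$ for each couple $g=\{i,j\}$. Then $\sum_i\eta_i\tilde Z_i$ is a Rademacher sum with one coefficient $D_g$ per block. For a nonresponder $D_g=B_g$, and for a couple $D_g=Z_i\pm Z_j$. Since $Z_iZ_j\le0$ by \eqref{eq:sign},
\[
|Z_i-Z_j|\ge|Z_i+Z_j|=|B_g| .
\]
Hence $|D_g|\ge|B_g|$ for every block, and Lemma \ref{lem:contr} gives $Q_B(\tilde T)\le2Q_D(\tilde T)$. Averaging over the products yields
\begin{equation}\label{eq:dom}
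q(B)\le2q(\tilde Z)\le2p^+ .
\end{equation}
Validity follows from \eqref{eq:flip}.

For the lower bound, we reproduce the Bernoulli example of \cite{SDT} with binary outcomes. Take four units of type $(1,1)$ with $f_i=0$, and one helped and one harmed unit with $f_i=1/2$. With probability $1/16$, $Z=(1,1,1,1,\frac12,-\frac12)$ and $p^+=3/64$. By symmetry, $p^\pm=3/32$ with probability at least $1/8$.
\end{proof}

Proposition \ref{prop:gauss} uses a Gaussian comparison with an additive shift. The induction follows the pattern of the multiplicative comparisons in \cite{BGH,BD}.

\begin{lemma}\label{lem:gauss}
For $c\ne0$ and $t>0$, $Q_c(t)\le\bar\Phi\big((t-\frac32\|c\|_\infty)/\|c\|_2\big)$.
\end{lemma}
\begin{proof}
Let $N$ be standard normal and independent of $\eta$. We first show that, for $\sigma,d>0$ and $x\ge0$,
\begin{equation}\label{eq:step}
\Prob\Big(\sigma N+d\eta\ge x+\frac{d^4}{6\sigma^3}\Big)\le\bar\Phi\Big(\frac{x}{\sqrt{\sigma^2+d^2}}\Big)=:\beta .
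\end{equation}
For $u\in[0,d]$, let $s=\sqrt{\sigma^2+d^2-u^2}$, and let $y(u)\ge0$ be the upper $\beta$-quantile of $sN+u\eta$. Then $y(0)=x$. Differentiating $\E\bar\Phi((y-u\eta)/s)=\beta$ in $u$ gives
\[
y'(u)=\Big(1+\frac{u^2}{s^2}\Big)h-\operatorname{artanh}h,\qquad h=\tanh\frac{uy}{s^2}\ge0 .
\]
Since $\operatorname{artanh}h\ge h+h^3/3$, we obtain $y'(u)\le hu^2/s^2-h^3/3\le\frac23(u/s)^3\le\frac23(u/\sigma)^3$. Integrating proves \eqref{eq:step}.

Now assume without loss of generality that $c_1\ge\dots\ge c_n>0$. Put $\sigma_k^2=\sum_{i\le k}c_i^2$, $\kappa_1=c_1$ and $\kappa_{k+1}=\kappa_k+c_{k+1}^4/(6\sigma_k^3)$. We claim that
\[
\Prob\Big(\sum_{i\le k}\eta_ic_i\ge t\Big)\le\bar\Phi\Big(\frac{t-\kappa_k}{\sigma_k}\Big)\qquad\text{for all }t>0 .
\]
For $t\le\kappa_k$ this holds because the left side is at most $1/2$. For $k=1$ and $t>c_1$, the left side is zero. For the inductive step, $t>\kappa_{k+1}$ implies $t\pm c_{k+1}>0$. The claim for $k$ then bounds the probability for $k+1$ by $\Prob(\sigma_kN+c_{k+1}\eta\ge t-\kappa_k)$, and \eqref{eq:step} completes the step. Finally, $\sigma_k^2\ge kc_{k+1}^2$, so $\kappa_n\le c_1(1+\frac16\sum_{k\ge1}k^{-3/2})<\frac32c_1$.
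\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By \eqref{eq:flip} and \eqref{eq:dom}, validity follows once we show $q(B)\le p_G$ for $T>0$. Since $\tilde T\ge T$, we have $q(B)\le Q_B(T)$. If $T\le\frac32M$, then $Q_B(T)\le1/2\le p_G$. Otherwise apply Lemma \ref{lem:gauss}, noting that \eqref{eq:sign} gives $\|B\|_\infty\le M$ and $\|B\|_2^2\le V$.

The Berry--Esseen inequality with constant $0.56$ \cite{She} gives $|p^+-\bar\Phi(T/\sqrt V)|\le0.56\sum_i|R_i|^3/V^{3/2}\le0.56M/\sqrt V$. The shift in $p_G$ adds at most $1.5M/\sqrt{2\pi V}<0.6M/\sqrt V$.
\end{proof}

\subsection{Proofs for the Classification}

The first lemma detects unbounded inflation. The second transfers it from the BRE to the other two designs.

\begin{lemma}\label{lem:crit}
Consider Bernoulli randomization with probability $\rho$. For $\lambda>0$, put
\[
\psi(r)=\frac{\rho e^{\lambda r}}{1-\rho+\rho e^{\lambda r}},\qquad\gamma_\lambda(f)=\psi(1-f)-\psi(-f)\in(0,1).
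\]
If $(1+\gamma_\lambda(f))(1-\gamma_\lambda(f'))>1$ for some $\lambda$, then $K(\{f,f'\})=\infty$.
\end{lemma}
\begin{proof}
Take $k$ helped units with prediction $f$ and $k$ harmed units with prediction $f'$. Chernoff's bound for the reference distribution gives
\[
\frac1{p^+}\ge\prod_i\frac{e^{\lambda A_iR_i}}{1-\rho+\rho e^{\lambda R_i}} .
\]
The factors are independent, with means $1+\psi(Y_i(1)-f_i)-\psi(Y_i(0)-f_i)$. So $\E[1/p^+]\ge[(1+\gamma_\lambda(f))(1-\gamma_\lambda(f'))]^k$, which grows exponentially in $k$.

On the other hand, $p^+\ge\min(\rho,1-\rho)^{2k}$ always. If $K<\infty$, then $\Prob(1/p^+\ge x)\le K/x$ for $x\ge2$. Integrating gives $\E[1/p^+]=O(k)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $c,f_1,\dots,f_m\in\F$. Consider a BRE on $m$ units with predictions $f_i-c$ and a table in $H_{\le0N}$. Then $\size_\MP(\F,\alpha)$ and $\size_\CRE(\F,\alpha)$ are at least the probability that $p^+<\alpha$ in this BRE.
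\end{lemma}
\begin{proof}
Give the $m$ units predictions $f_i$, and add units of type $(0,0)$ with prediction $c$. The enlarged table is in $H_{\le0N}$. When the arms have equal size, subtracting $c$ from all predictions does not change $\hat\tau$, and it makes the added residuals zero.

For MP, pair each original unit with an added unit. This reproduces the BRE $p$-value exactly. For the CRE, let the number of added units tend to infinity, keeping $n$ even. The assignments of the $m$ original units converge in law to independent fair coins. Hence, for each of their $2^m$ assignments, both the probability and the $p$-value converge to those of the BRE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) Theorem \ref{thm:two} covers $\F\subseteq[0,1]$. If $|f-1/2|$ is constant, we adapt the tournament argument of \cite{SDT,BCRT}. Replace $\delta_i$ by $0$ for surplus units, which can only decrease $q(Z)$. Absorb the sign of $w_i$ into $\e_i$, so that $w_i\ge0$. The permutation $\pi$ that swaps the members of each couple then satisfies $w_{\pi(i)}=w_i$ and $\delta_{\pi(i)}=-\delta_i$. For sign vectors $a,b$, put
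\[
D(a,b)=\sum_i\mathbf 1\{a_{\pi(i)}\ne b_i\}(\delta_i+b_iw_i).
\]
Reindexing by $\pi$ shows that $D(b,a)=-D(a,b)$. Let $a,b$ be independent and uniform. The $p$-value at $b$ is $\Prob_a(D(a,b)\le0)$. If $\mathcal S$ is the set where it is at most $\alpha$, then
\[
\Prob(b\in\mathcal S)^2\le2\,\Prob(a,b\in\mathcal S,\ D(a,b)\le0)\le2\alpha\,\Prob(b\in\mathcal S).
\]
Thus $\Prob(b\in\mathcal S)\le2\alpha$.

In the remaining case, $\F$ contains points $f,f'$ whose distances $w,w'$ from $1/2$ satisfy $w<w'$ and $w'>1/2$. For $\rho=1/2$ we have $\gamma_\lambda(f)=\psi(w+\frac12)-\psi(w-\frac12)$. As $\lambda\to\infty$, this has a positive limit if $w\le1/2$, and is asymptotic to $e^{-\lambda(w-1/2)}$ if $w>1/2$. Hence $\gamma_\lambda(f)>2\gamma_\lambda(f')$ for large $\lambda$, which implies the hypothesis of Lemma \ref{lem:crit}.

(b) For a single point, $\hat\tau$ is the difference in means, and $p^+$ is valid by \cite[Theorems 1 and 3]{SDT}. Suppose $\F$ contains $f<c$. By (a), $K_\BRE(\{f-c,0\})=\infty$. The levels $\alpha$ along which the ratio diverges must tend to zero. Apply Lemma \ref{lem:embed} at the levels $2\alpha$.

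(c) As $\lambda\to\infty$, $\gamma_\lambda(1/2)\to1$, $\gamma_\lambda(0)\to1-\rho$ and $\gamma_\lambda(1)\to\rho$. With $f=1/2$ and a suitable $f'\in\{0,1\}$, the product in Lemma \ref{lem:crit} tends to $2\max(\rho,1-\rho)>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Lower bounds.} Let $k$ be the least integer with $4^{-k}<\alpha$, so that $2^{-k}\ge\frac12\sqrt\alpha$. Take $k$ helped units with prediction $1/2$ and $k$ harmed units with a prediction outside $[0,1]$. Each helped unit has $Z_i=1/2$. Each harmed unit has $|w_i|>1/2$, so $Z_i>0$ with probability $1/2$. With probability $2^{-k}$, all $2k$ coordinates are positive and $p^+=4^{-k}<\alpha$. For the CRE and MP, apply Lemma \ref{lem:embed} with $c=1/2$, giving the helped units $f_i=1$ and the harmed units $f_i=0$.

\emph{Upper bound.} This time obtain $\tilde Z\ge Z$ by adding $1/2$ to each surplus coordinate, which makes it symmetric. Treat the couples and all other individual units as blocks. The block sums $B$ of $\tilde Z$ satisfy \eqref{eq:flip}; let $\tilde T$ be their total.

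Fix the data. Write $\sum_g\eta_gB_g=U_1+U_2$, where $U_2$ collects the terms of the harmed members of couples. Then $\beta:=q(B)=\Prob(U_1+U_2\ge\tilde T)$. Moreover, $q(\tilde Z)$ is the same probability with $U_1$ and $U_2$ made independent. Let $x$ be the largest support point of $U_1$ with $\Prob(U_1\ge x)\ge\beta/2$. Then
\[
\Prob(U_2\ge\tilde T-x)\ge\beta-\Prob(U_1>x)\ge\beta/2 .
\]
Therefore $p^+\ge q(\tilde Z)\ge q(B)^2/4$, and \eqref{eq:flip} gives $\Prob(p^+\le\alpha)\le2\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ord}]
A unit with potential outcomes in $\{j,j+1\}$ has the same effect and residuals as a binary unit with prediction $L/2-j$. The negative claims follow from Theorem \ref{thm:class} with $\F=\{L/2,L/2-1\}$.

Now take a BRE with $L=2$. For each unit $i$, choose a pair of binary units $i',i''$ with
\[
Y_{i'}(1)-Y_{i''}(0)=Y_i(1)-1,\qquad Y_{i''}(1)-Y_{i'}(0)=1-Y_i(0).
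\]
The total effect in this pair is $Y_i(1)-Y_i(0)$. If $i'$ is treated exactly when $i$ is, the treated-minus-control difference in the pair is $Z_i$. So $p^+$ is the unadjusted $p$-value of a binary matched pairs experiment in $H_{\le0N}$, which is valid by \cite[Theorem 3]{SDT}.
\end{proof}

\subsection{Proofs for Learned Predictions}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
(a) Condition on the assignments of the responders in $P$. This fixes $(Y_j)_{j\in P}$ and hence all predictions. These responders have $w_i=0$, so $Z_i=\delta_i$ whatever their assignments. The conditional law of $Z$ is therefore its law in a BRE with the same predictions held fixed. Finally, $p^+$ and $p_G$ are functions of $Z$.

(b) Let $Z_{\mathcal N}$ and $Z_{\mathcal C}$ be the coordinates of the nonresponders and of the units in couples. The surplus coordinates are nonpositive by \eqref{eq:sign}, so independence of the $\xi_i$ gives
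\[
p^+\ge q(Z_{\mathcal N})\,q(Z_{\mathcal C}).
\]
Condition on the assignments of all responders. This fixes every outcome, every prediction, and $Z_{\mathcal C}$. The coordinates of $Z_{\mathcal N}$ are conditionally independent and symmetric. By \eqref{eq:flip},
\[
\Prob(p^+\le\alpha)\le\alpha\,\E[1/q(Z_{\mathcal C})],
\]
and Proposition \ref{prop:recip} below completes the proof.

(c) Choose $k$ as in the proof of Theorem \ref{thm:rate}. Take $2k$ helped units with prediction $1/2$. Take $2k$ harmed units, arranged in $k$ pairs with one member in each fold, and predict each of them by its partner's outcome. With probability $2^{-k}$, the outcomes agree within all $k$ pairs. On this event every harmed residual is zero, and $p^+=4^{-k}<\alpha$.
\end{proof}

\begin{proposition}\label{prop:recip}
Under online learning in a BRE, $\E[1/q(Z_{\mathcal C})]$ is bounded by a universal constant.
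\end{proposition}
\begin{proof}
Let there be $k$ couples; in this proof, ``helped'' and ``harmed'' refer only to their members. Put $z_i=2Z_i$, $x_i=|z_i|$, $W=\sum_i\xi_iz_i$ and $q=q(Z_{\mathcal C})=\Prob_\xi(W\le0)$. By \eqref{eq:rep} and \eqref{eq:sign},
\[
x_i=1+\zeta_iv_i\in[0,2],\qquad v_i=|1-2f_i| ,
\]
where $\zeta_i=\pm\e_i$. Both $v_i$ and this choice of sign are determined by earlier assignments. Hence the $\zeta_i$ are independent Rademacher variables, each independent of the past.

Setting $\xi_i=0$ on the helped units shows that $q\ge2^{-k}$. Fix $\theta=10^{-6}$ and $\Lambda=4/\theta$. We may assume $k\ge64/\theta^2$, since the bound $1/q\le2^k$ handles smaller $k$. Let $X$ be the sum of $x_i$ over the harmed units. We bound the contributions of three events to $\E[1/q]$.

\emph{Case 1: $X>\theta k$.} For $\lambda\ge0$, define
\[
G(\lambda)=\frac1{\E_\xi e^{-\lambda W}}=\prod_i\big(1+\tanh(\lambda z_i/2)\big),\qquad u=\tanh(\lambda/2).
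\]
Given the past, $x_i$ has mean $1$. The function $x\mapsto\tanh(\lambda x/2)$ is concave on $[0,2]$. So the conditional mean of a helped factor is at most $1+u$, and that of a harmed factor is at most $1-\frac12\tanh\lambda=1-u/(1+u^2)$. Consequently,
\begin{equation}\label{eq:mgf}
\E G(\lambda)\le\Big(\frac{1+u^3}{1+u^2}\Big)^k\le e^{-ck\lambda^2}\qquad(0\le\lambda\le\Lambda+1),
\end{equation}
where $c>0$ depends only on $\Lambda$.

Fix the data, and tilt the law of $\xi$ by the density $G(\lambda)e^{-\lambda W}$. Under the tilted law, the $\xi_i$ remain independent, and $W$ has mean
\[
\mu(\lambda)=\sum_i\frac{z_i}{1+e^{\lambda z_i}}
\]
and variance $-\mu'(\lambda)\le\sum_iz_i^2/4\le2k$. A helped unit contributes at most $1/\lambda$ to $\mu(\lambda)$, and a harmed unit contributes at most $-x_i/2$. For $\lambda\ge\Lambda$, this gives
\[
\mu(\lambda)\le k/\Lambda-X/2\le-\theta k/4\le-2\sqrt k .
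\]
So there is a least integer $\ell\ge0$ with $\mu(\ell/\sqrt k)\le-2\sqrt k$, and $\lambda_\ell:=\ell/\sqrt k$ is at most $\Lambda+1$.

By Chebyshev's inequality, $|W-\mu(\lambda_\ell)|<2\sqrt k$ with tilted probability at least $1/2$. If $\ell=0$, this gives $q\ge1/2$. If $\ell\ge1$, minimality and the bound on $\mu'$ give $\mu(\lambda_\ell)\ge-4\sqrt k$. Then $W\in[-6\sqrt k,0]$ with tilted probability at least $1/2$. In both cases, undoing the tilt yields $1/q\le2e^{6\ell}G(\lambda_\ell)$. Summing over the possible values of $\ell$ and using \eqref{eq:mgf},
\[
\E[1/q;\ X>\theta k]\le\sum_{\ell\ge0}2e^{6\ell-c\ell^2}<\infty .
\]

For the other two cases, let $H$ be the number of helped units with $\zeta_i=-1$. These units have $x_i\le1$.

\emph{Case 2: $X\le\theta k$ and $H<k/4$.} Here at most $\theta k$ harmed units have $\zeta_i=1$. By independence of the $\zeta_i$, Hoeffding's inequality and $\sum_{j\le\theta k}\binom kj\le(e/\theta)^{\theta k}$, this case has probability at most
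\[
e^{-k/8}\cdot2^{-k}(e/\theta)^{\theta k}\le2^{-k}.
\]
Since $1/q\le2^k$, it contributes at most $1$.

\emph{Case 3: $X\le\theta k$ and $H\ge k/4$.} Let $a$ count the harmed units with $v_i<1/2$; these have $x_i>1/2$. Let $j$ count the harmed units with $v_i\ge1/2$ and $\zeta_i=1$; these have $x_i\ge3/2$. Put $b=\lfloor(a+3j)/2\rfloor$, so that $j\le b\le X\le\theta k$.

We have $W\le0$ whenever $\xi_i=1$ on these $a+j$ units and the helped units with $\xi_i=1$ form a $b$-element subset of those counted by $H$. Thus
\[
q\ge2^{-k-a-j}\binom Hb\ge2^{-k-a-j}\Big(\frac k{4b}\Big)^b ,
\]
where a $b$th power is read as $1$ if $b=0$.

Whether $v_i\ge1/2$ is determined before $\zeta_i$ is drawn. The signs at the harmed units with $v_i\ge1/2$ therefore form an initial segment of an independent Rademacher sequence. Given values $(a,j)$ occur only if exactly $j$ of its first $k-a$ terms equal $1$. Since $\binom k{r-1}\le2\theta\binom kr$ for $1\le r\le\theta k$, their probability is at most
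\[
2^{a-k}\binom kj\le2^{a-k}(2\theta)^{b-j}\Big(\frac{ek}b\Big)^b .
\]
Put $s=a+j$, so that $b-j=\lfloor s/2\rfloor$ and $b\le3s/2$. The values $(a,j)$ contribute at most
\[
4^a2^j(4e)^b(2\theta)^{b-j}\le144^s(2\theta)^{\lfloor s/2\rfloor}.
\]
There are $s+1$ choices of $(a,j)$ for each $s$, and $144^2\cdot2\theta<1$. The total is therefore bounded by a convergent series that does not depend on $k$.
\end{proof}

\end{document}
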